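# How Windows Grow with the Object Domain in Rule-Based Stream Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule-based stream reasoner keeps a sliding window of input facts, together with the derived facts over a chosen set of predicates. For forward-propagating temporal Datalog, a window of constant size suffices if all predicates are chosen. We ask how, for an arbitrary choice, the smallest valid window grows with the number $n$ of objects in the data. Suppose that, in temporal rules, every body atom referring to the past or to background data has at most one object variable. We prove that the window is then bounded, eventually infinite, or $\Theta(n^\alpha)$ for a rational $\alpha\ge1$, and that every such $\alpha$ occurs. If, in addition, derived predicates have at most one object argument, then the case and the exponent are computable. For unrestricted forward-propagating queries, we show that the positive functions arising as smallest windows are exactly the non-decreasing ones computable in space polynomial in $n$.

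## 1 Introduction

Networks, markets and industrial equipment are monitored by standing queries over unbounded streams. Temporal Datalog (Chomicki and Imieliński 1988) is a basic language for such queries. Its recursive rules can make an answer depend on arbitrarily old data, whereas a stream processor can retain only a finite history.

Ronca et al. (2018b) studied this tension for *forward-propagating* queries, whose rules never derive facts about the past. Their algorithm has two parameters: a window size $w$, and a set $\Sigma$ of derived predicates whose facts are stored alongside the input. They observed that no valid window need exist if $\Sigma$ contains only the output predicate. They then concentrated on the case where $\Sigma$ contains all derived predicates, in which a constant window always suffices, and showed that validity is decidable once the object domain is fixed.

For smaller $\Sigma$ there is a third possibility: each finite domain may have a valid window although no window works for all domains.

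**Example 1.** In a computer network, an incident is opened by an operator's alert, or by a node that sends two bursts during an uninterrupted period of bursts. The incident is reported for as long as bursts continue.

$$
\begin{aligned}
\mathsf{Brst}(x,t-1)\wedge\mathsf{Brst}(y,t)&\to\mathsf{Seen}(x,t) & \mathsf{Alert}(t)&\to\mathsf{Inc}(t)\\
\mathsf{Seen}(x,t-1)\wedge\mathsf{Brst}(y,t)&\to\mathsf{Seen}(x,t) & \mathsf{Inc}(t-1)\wedge\mathsf{Brst}(y,t)&\to\mathsf{Inc}(t)\\
\mathsf{Seen}(x,t)\wedge\mathsf{Brst}(x,t)&\to\mathsf{Inc}(t) & \mathsf{Inc}(t)&\to\mathsf{Report}(t)
\end{aligned}
$$

Let $\Sigma=\{\mathsf{Report}\}$, so that the query is evaluated afresh on each window. An incident can last indefinitely. With $n$ nodes, however, bursts at $n+1$ consecutive time points must repeat a node, and so they justify the incident by themselves. Hence a window of size $n$ is valid. An alert followed by bursts from $n$ different nodes shows that no smaller window is.

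We call the smallest valid window, viewed as a function of the number of objects, the *window function* of the query and $\Sigma$. It tells us how much more history must be kept when nodes or sensors are added. This paper determines which functions can arise.

The answer depends on the *carry* of the query, introduced in Section 3. This is the largest number of object variables in a body atom of a temporal rule that refers to the past or to background data. Atoms about the current time point are not restricted. Example 1 has carry one.

In Section 4 we consider arbitrary forward-propagating queries. For carry $k$, every finite value of the window function is at most $2^{O(n^k)}$. Conversely, for $k\ge2$, every positive non-decreasing function computable in space $O(n^k)$ is the window function of a query of carry at most $k$. We obtain an exact description of the positive window functions: they are the non-decreasing ones computable in space polynomial in $n$.

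In Section 5 we prove our main result. For carry at most one and any $\Sigma$, the window function is bounded, eventually infinite, or $\Theta(n^\alpha)$ for a rational $\alpha\ge1$. Growth rates such as $\log n$, $\sqrt n$, $n\log n$ and $2^n$ are therefore impossible, although all of them occur for carry two. Every rational $\alpha\ge1$ is attained; for instance, some query of carry one needs a window of size $(1-o(1))\,n^{3/2}$. The growth rate can be computed for queries of carry at most one whose derived predicates have at most one object argument.

Proofs that are only sketched in the text are given in full in the appendix.

## 2 Preliminaries

We use the framework of Ronca et al. (2018b), writing time terms relative to the head of a rule.

**Syntax.** Predicates are extensional (EDB) or intensional (IDB). A *rigid* predicate has only object arguments. A *temporal* predicate has in addition a last argument for a time point, which is a non-negative integer. An *fp-program* is a finite set of Datalog rules over rigid predicates and *temporal rules*

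$$\varphi\wedge P_1(\mathbf s_1,t-d_1)\wedge\dots\wedge P_m(\mathbf s_m,t-d_m)\to P(\mathbf s,t).\tag{1}$$

Here $m\ge1$, each $d_i\ge0$ is coded in unary, $P$ is IDB, and $\varphi$ is a conjunction of rigid atoms. In all rules, the head variables occur in the body. The *radius* of a program is its largest $d_i$.

A *query* $Q$ consists of an fp-program $\Pi_Q$ and a temporal IDB *output predicate* $P_Q$ that occurs in no rule body. A program or query is *object-ground* if it has no object variables, and *monadic* if each IDB predicate has at most one object argument. We call the objects occurring in $Q$ *constants*, and all other objects *individuals*.

**Semantics.** A *dataset* $D$ is a set of EDB facts. Its rigid facts form the *background*, and its facts at time $\tau$ form the *batch* at $\tau$. A *derivation* is a finite tree labelled with facts in which each node either is a leaf labelled with a given fact, or forms a ground rule instance with its children. A fact is *entailed* if it labels the root of a derivation from $D$. The *answers* are the entailed $P_Q$-facts.

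By (1), the ancestors of a temporal node are temporal and are no earlier than it. Moreover, the subtree at a temporal node has a temporal leaf.

**Stream reasoning.** Let $w\ge0$, and let $\Sigma$ be a set of temporal IDB predicates containing $P_Q$. The algorithm of Ronca et al. (2018b) loads the background into its memory $M$. For $\tau=0,1,\dots$ it then does the following:

1. It adds the batch at $\tau$ to $M$.
2. It *stores* in $M$ all $\Sigma$-facts at $\tau$ entailed by $\Pi_Q\cup M$.
3. It outputs the $P_Q$-facts at $\tau$ in $M$.
4. It deletes from $M$ all facts at $\tau-w$.

The size $w$ is *valid* for a class of datasets if, on each of them, the algorithm outputs exactly the answers.

**Max-plus automata.** A *max-plus automaton* is a nondeterministic finite automaton whose transitions have weights in $\mathbb N$. Its value on a word is the largest total weight of an accepting run, or $-\infty$ if there is none. We use the following result.

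**Theorem 2** (Colcombet, Daviaud and Zuleger 2014). *Let $f$ be the function computed by a max-plus automaton, and let $\mu(r)=\sup\{|u| : f(u)\le r\}$. Then either $\mu(r)=\infty$ for all large $r$, or $\mu(r)=\Theta(r^\alpha)$ for a rational $\alpha\ge1$. The case and $\alpha$ are computable from the automaton.*

## 3 The Window Function

**Definition 3.** For $n\ge1$, let $\mathcal D_n$ be the class of datasets that mention only the constants of $Q$ and $n$ fixed individuals. The *window function* $W_{Q,\Sigma}$ maps $n$ to the least window size valid for $\mathcal D_n$, or to $\infty$ if there is none.

We write $W$ when $Q$ and $\Sigma$ are clear. The choice of individuals is immaterial, so $W$ is non-decreasing.

**Definition 4.** A body atom of a rule (1) is *carried* if it is rigid or has $d_i>0$. The *carry* of a program or query is the largest number of distinct object variables in a carried atom, or zero if there is no such atom.

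We first describe validity in terms of derivations. The *owner* of a non-root temporal node is its nearest proper ancestor that is the root or is labelled with a $\Sigma$-fact. The *span* of a derivation is the largest time difference between a node and its owner.

**Lemma 5.** *With window size $w$, the algorithm stores a $\Sigma$-fact if and only if the fact has a derivation of span at most $w$.*

*Proof sketch.* Cutting a derivation at its $\Sigma$-nodes gives the pieces that the algorithm must find within a single window. ∎

Thus $w$ is valid exactly when every answer has a derivation of span at most $w$. In particular, every size above a valid one is valid.

To estimate spans without counting, we adapt the alternating-colour technique of Kupferman, Piterman and Vardi (2009). We allow datasets to use two fresh temporal EDB predicates: $\mathsf{Free}$, with no object arguments, and $\mathsf{Probe}$, with the arity of $P_Q$.

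- A time point $\tau$ is a *cut* of $D$ if $\mathsf{Free}(\tau)\notin D$.
- A node at time $\sigma$ whose owner is at time $\sigma'$ *crosses* the cuts in $(\sigma,\sigma']$.
- A derivation is *light* if no node crosses more than one cut.
- An answer $P_Q(\mathbf a,\tau)$ is *probed* if $\mathsf{Probe}(\mathbf a,\tau)\in D$.

**Lemma 6.** *From $Q$ and $\Sigma$ one can compute an fp-program $\widehat\Pi$ such that, for all $D$ and $\tau$,*

- *$\widehat\Pi\cup D$ entails $\mathsf{Ans}(\tau)$ iff there is a probed answer at $\tau$; and*
- *$\widehat\Pi\cup D$ entails $\mathsf{Light}(\tau)$ iff some probed answer at $\tau$ has a light derivation.*

*The program has the same constants, radius and carry as $Q$, and it is monadic if $Q$ is.*

*Proof sketch.* Two copies of each predicate record whether a cut has been crossed since the last $\Sigma$-node. ∎

We always count $\mathsf{Free}$ among the predicates of $\widehat\Pi$. A *witness* is a pair $\langle D,\tau\rangle$ such that $\widehat\Pi\cup D$ entails $\mathsf{Ans}(\tau)$ but not $\mathsf{Light}(\tau)$. A witness has at least two cuts in $[0,\tau]$, since otherwise every derivation of a fact at $\tau$ would be light. Its *gap* is the least distance between two of these cuts. Let $g(n)$ be the supremum of the gaps of witnesses with $D\in\mathcal D_n$. Throughout, empty suprema and maxima are zero.

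**Lemma 7.** *For all $n$, we have $g(n)\le W(n)\le 2g(n)+2$.*

*Proof.* Consider a witness $\langle D,\tau\rangle$ with gap $\ell$. Any $\ell$ consecutive points of $[0,\tau]$ contain at most one cut, so a derivation of span at most $\ell$ of a fact at $\tau$ is light. Some answer at $\tau$ has no light derivation. Hence $\ell$ is not valid, which gives the first inequality.

For the second, suppose that $2\ell$ is not valid, where $\ell\ge1$. Take a dataset and an answer with no derivation of span at most $2\ell$. Probe this answer only, and place the cuts at the multiples of $\ell$. Light derivations now have span less than $2\ell$, so we obtain a witness with gap $\ell$. Hence $2\ell$ is valid whenever $\ell>g(n)$. ∎

## 4 Window Functions of Arbitrary Queries

We say that a function is *computable in space $s(n)$* if a deterministic Turing machine, given $n$ in unary, produces its value (in binary, or as the symbol $\infty$) within space $s(n)$, output included.

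### 4.1 Upper Bounds

Let $Q$ have radius $\rho$ and carry at most $k$. For $\tau\ge-1$, the *snapshot* of $D$ at $\tau$ consists of the facts entailed by $\widehat\Pi\cup D$ that mention at most $k$ individuals and that are rigid or hold in $[\tau-\rho,\tau]$. Times in a snapshot are recorded relative to $\tau$.

Every carried fact used in a rule instance with head at $\tau$ belongs to the snapshot at $\tau-1$. Hence the snapshot at $\tau$ is a function of the previous snapshot and the batch at $\tau$, and this function does not depend on $\tau$.

**Theorem 8.** *Let $Q$ have carry at most $k$, and let $\Sigma$ be arbitrary. Then the finite values of $W(n)$ are bounded by $2^{O(n^k)}$, and $W$ is computable in space polynomial in $n$.*

*Proof sketch.* If the gap of a witness exceeds the number of snapshots, then every stretch between consecutive cuts can be pumped. To test a given $w$, we guess a stream and maintain one binary counter for each recent fact. ∎

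In particular, window functions for carry zero are bounded or eventually infinite. We can also settle the complexity of deciding whether a given $\Sigma$ admits any window over a fixed domain.

**Corollary 9.** *For each fixed $n$, deciding whether $W_{Q,\Sigma}(n)<\infty$ for given $Q$ and $\Sigma$ is ExpSpace-complete. It is PSpace-complete for object-ground queries.*

*Proof sketch.* The upper bounds follow from the proof of Theorem 8. The lower bounds are by reduction from query containment. ∎

### 4.2 Lower Bounds

From carry two onwards, the bound of Theorem 8 is attained, and window functions can be prescribed value by value. Let $\mathbb N_+$ denote the positive integers.

**Theorem 10.** *Let $k\ge2$, and let $f:\mathbb N_+\to\mathbb N_+\cup\{\infty\}$ be non-decreasing and computable in space $O(n^k)$. Then $f=W_{Q,\Sigma}$ for some query $Q$ of radius one and carry at most $k$, and some $\Sigma$.*

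*Proof sketch.* The background describes a linear order of some length $m\le n$. The query computes $f(m)$ and then emits two signals $f(m)$ time points apart. A single predicate outside $\Sigma$ links the two signals. Malformed inputs enable a second derivation of the answer, which has span at most one. ∎

Theorems 8 and 10 together give the following characterisation.

**Corollary 11.** *A function $f:\mathbb N_+\to\mathbb N_+\cup\{\infty\}$ is a window function if and only if it is non-decreasing and computable in space polynomial in $n$.*

## 5 Window Functions for Carry One

We say that a non-decreasing function has *degree* $0$ if it is bounded by a finite constant, degree $\alpha>0$ if it is $\Theta(n^\alpha)$, and degree $\infty$ if it is eventually infinite. Let

$$\mathbb A=\{0\}\cup\{\alpha\in\mathbb Q:\alpha\ge1\}\cup\{\infty\}.$$

We show that every window function for carry at most one has a degree, and that the degrees that occur are exactly those in $\mathbb A$. In Sections 5.1 and 5.2 we fix $\Sigma$ and a query $Q$ of radius $\rho$ and carry at most one.

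### 5.1 From Streams to Traces

Our first goal is to describe witnesses by words over an alphabet that does not depend on $n$. The word will determine the number of individuals needed, up to a constant factor.

A *type* is a set of atoms over the predicates of $\widehat\Pi$ whose object arguments are constants or a placeholder $*$, and whose time arguments lie in $[-\rho,0]$. The set $T$ of types is finite.

A *configuration* over a finite non-empty set $O$ of individuals is a map $c:O\to T$ whose values agree on the atoms without $*$. It represents the facts obtained by replacing $*$ with $a$ in $c(a)$, for all $a\in O$. Snapshots for $k=1$ are configurations, and they are generated by two operations.

- For a background $B$, the configuration $\mathit{init}(B)$ consists of the entailed rigid facts that mention at most one individual.
- For a batch $U$, the configuration $\mathit{next}(c,U)$ is obtained as follows. Shift the temporal facts of $c$ back by one, and drop those earlier than $-\rho$. Add $U$ at time $0$, and close under the temporal rules of $\widehat\Pi$ with $t=0$. Keep the facts that mention at most one individual.

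Both operations commute with cloning individuals. We extend a map $h:O\to O'$ by the identity on constants, and we write $h^{-1}(E)$ for the set of facts whose image under $h$ lies in $E$.

**Lemma 12.** *Let $h:O\to O'$ be surjective, and let $B$, $c$ and $U$ be over $O'$. Then*

$$\mathit{init}(h^{-1}(B))=\mathit{init}(B)\circ h\qquad\text{and}\qquad \mathit{next}(c\circ h,h^{-1}(U))=\mathit{next}(c,U)\circ h.$$

*Proof.* Fix $a\in O$, and choose $s:O'\to O$ such that $h\circ s$ is the identity and $s(h(a))=a$. The map $h$ sends the facts of $c\circ h$ and $h^{-1}(U)$ to facts of $c$ and $U$, and $s$ does the same in the opposite direction. Both maps fix the constants, so they preserve rule applications.

On the facts that mention no individual other than $a$, respectively $h(a)$, the two maps are mutually inverse. Hence $a$ and $h(a)$ receive the same type. The argument for $\mathit{init}$ is identical. ∎

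A set of types is *initial* if it is the image of some $\mathit{init}(B)$. A *step* is a relation on $T$ of the form

$$\{\langle c(a),\mathit{next}(c,U)(a)\rangle : a\in O\}$$

for some $O$, $c$ and $U$. There are finitely many initial sets and steps. We can therefore fix a number $K$ such that each of them arises over at most $K$ individuals.

A *trace from $X$ to $Y$* is a non-empty word $R_1\cdots R_m$ of steps such that $R_1$ has domain $X$, the range of $R_i$ is the domain of $R_{i+1}$ for $i<m$, and $R_m$ has range $Y$. It is *accepting* if $X$ is initial and the types in $Y$ contain $\mathsf{Ans}(0)$ but not $\mathsf{Light}(0)$. A step is a *cut step* if the types in its range lack $\mathsf{Free}(0)$. The *gap* of a trace is the least distance between two occurrences of cut steps.

An *edge* of a trace is a pair $\langle i,e\rangle$ with $e\in R_i$. A *thread* is a sequence of types $\theta_0,\dots,\theta_m$ with $\langle\theta_{i-1},\theta_i\rangle\in R_i$ for all $i$. The *width* of a trace is the least number of threads that together pass through all its edges.

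A factor of a trace has at most the width of the trace. Since domains and ranges match, every thread of a factor extends to a thread of the whole trace. It follows that

$$\operatorname{width}(uv)\le\operatorname{width}(u)+\operatorname{width}(v)\qquad\text{and}\qquad\operatorname{width}(u)\le|T|^2\,|u|.\tag{2}$$

**Lemma 13.**

1. *A witness over $n$ individuals yields an accepting trace with the same gap and width at most $n$.*
2. *An accepting trace of width at most $r$ has at least two cut steps, and it yields a witness over $Kr$ individuals with the same gap.*

*Proof.* For the first claim, let $\langle D,\tau\rangle$ be the witness. Take the steps between consecutive snapshots of $D$, from time $-1$ to time $\tau$. Each individual follows a thread, and these threads cover all edges.

For the second claim, cover the trace $R_1\cdots R_m$ with $r$ threads, and assign $K$ individuals to each thread. Let $O$ be the set of these individuals, and let $c_i(a)$ be the type at position $i$ of the thread of $a$.

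The step $R_i$ arises from some $c'$ and $U'$ over a set $O'$ of at most $K$ individuals. Each pair in $R_i$ is taken by at least $K$ members of $O$, and by between one and $K$ members of $O'$. No other pair is taken in either set. Hence there is a surjection $h:O\to O'$ such that

$$c_{i-1}=c'\circ h\qquad\text{and}\qquad c_i=\mathit{next}(c',U')\circ h.$$

By Lemma 12, the batch $U_i=h^{-1}(U')$ satisfies $\mathit{next}(c_{i-1},U_i)=c_i$. The same argument, applied to the initial set, gives a background $B$ with $\mathit{init}(B)=c_0$.

Let $D$ consist of $B$ and of each $U_i$ placed at time $i-1$. Its snapshot at time $i-1$ is $c_i$. So $\langle D,m-1\rangle$ is a witness, and its cuts in $[0,m-1]$ correspond to the cut steps. ∎

### 5.2 The Classification

We next determine how long a trace of given width can be. For a set $L$ of traces, let

$$\lambda_L(r)=\sup\{|u| : u\in L,\ \operatorname{width}(u)\le r\}.$$

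Width is defined as a minimum over covers by unboundedly many threads. The key observation is that it is also a maximum, and that a max-plus automaton can compute this maximum.

**Lemma 14.** *If $L$ is a regular set of traces, then $\lambda_L$ has a degree in $\mathbb A$. This degree is computable from an automaton for $L$.*

*Proof.* Order the edges of a trace by setting $\langle i,e\rangle<\langle j,e'\rangle$ if $i<j$ and some thread passes through both. Two threads can be spliced at a common edge. Hence this relation is transitive, and every chain lies on one thread. The width is thus the least number of chains that cover the edges. By the theorem of Dilworth (1950), it equals the size of a largest antichain.

Consider the max-plus automaton whose states are the subsets of $T$, where $\emptyset$ is initial and all states are final. For each state $Z$, each step $R$, and each $E\subseteq R$ whose domain is disjoint from $Z$, it has an $R$-transition of weight $|E|$ from $Z$ to

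$$\{\theta' : \langle\theta,\theta'\rangle\in R\text{ for some }\theta\in Z\}\ \cup\ \operatorname{range}(E).$$

A run on a trace selects a set $E$ of edges at each position. Its state is the set of types reachable from the edges selected so far. An edge can therefore be selected exactly when it lies above no previously selected edge. So runs correspond to antichains, and the value of a trace is its width.

If $L$ is finite, which is decidable, then $\lambda_L$ has degree $0$. Suppose that $L$ is infinite. The lengths of its words then include an infinite arithmetic progression, so (2) gives $\lambda_L(r)=\Omega(r)$.

Take the product of our automaton with a deterministic automaton for $L$. Add, as a disjoint component, a deterministic automaton for the complement of $L$ with all weights equal to one. The result has value $\operatorname{width}(u)$ for $u\in L$, and value $|u|$ otherwise. Its function $\mu$ from Theorem 2 satisfies

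$$\lambda_L(r)\le\mu(r)\le\max\{\lambda_L(r),r\}.$$

Since $\lambda_L(r)=\Omega(r)$, the functions $\lambda_L$ and $\mu$ have the same degree. ∎

A witness must keep all its cuts far apart, and it may have many cuts. We now show that a bounded number of cuts is enough, so that the stretches between them can be chosen independently.

**Theorem 15.** *For every query $Q$ of carry at most one and every $\Sigma$, the function $W_{Q,\Sigma}$ is bounded, eventually infinite, or $\Theta(n^\alpha)$ for a rational $\alpha\ge1$.*

*Proof.* For $X,Y\subseteq T$, let $L(X,Y)$ be the set of traces from $X$ to $Y$ that have a cut step in the last position and nowhere else. This set is regular.

Split an accepting trace after each cut step, writing it as $u_0u_1\cdots u_mv$. Here $v$ has no cut step and may be empty, and $m\ge1$ by Lemma 13. Let $X_i$ be the range of the last step of $u_i$. We call $u_1,\dots,u_m$ the *blocks* of the trace and $\langle X_0,\dots,X_m\rangle$ its *skeleton*. Block $u_i$ belongs to $L(X_{i-1},X_i)$, and the gap is the least length of a block.

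Let $\mathcal S$ be the set of those skeletons of accepting traces whose entries are pairwise distinct. This set is finite. Define

$$F(r)=\max_{\langle X_0,\dots,X_m\rangle\in\mathcal S}\ \min_{1\le i\le m}\ \lambda_{L(X_{i-1},X_i)}(r).\tag{3}$$

By Lemma 14, $F$ has a degree in $\mathbb A$, namely the corresponding maximum of minima of degrees. We claim that there is a constant $K'$ such that, for all $n$,

$$g(n)\le F(n)\le g(K'n).\tag{4}$$

For the first inequality, take a witness over $n$ individuals with gap $\ell$. By Lemma 13, there is an accepting trace all of whose blocks have length at least $\ell$ and width at most $n$. If $X_i=X_j$ for some $i<j$, delete $u_{i+1}\cdots u_j$. The result is again an accepting trace, so it still has a block, and its blocks are among the original ones. Repeating this, we reach a skeleton in $\mathcal S$. Hence $F(n)\ge\ell$.

For the second inequality, fix one accepting trace for each skeleton in $\mathcal S$. Let $b$ bound $\operatorname{width}(u_0)+\operatorname{width}(v)$ over these traces, where the empty word has width zero. Let $\ell$ be an integer with $1\le\ell\le F(n)$, and take a skeleton that attains the maximum in (3). In its fixed trace, replace each block $u_i$ with a word of $L(X_{i-1},X_i)$ that has length at least $\ell$ and width at most $n$.

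The result is an accepting trace with gap at least $\ell$. By (2), its width is at most $b+2^{|T|}n$. Lemma 13 gives $g(K'n)\ge\ell$ for $K'=K(b+2^{|T|})$, which proves (4).

Since $g$ is non-decreasing, (4) gives $F(\lfloor n/K'\rfloor)\le g(n)\le F(n)$ for $n\ge K'$. So $g$ has the degree of $F$. By Lemma 7, so does $W$. ∎

Once the initial sets and the steps are known, formula (3) gives the degree effectively. Finding them requires reasoning about the Datalog programs that $Q$ applies to the background and to each batch.

**Theorem 16.** *The degree of $W_{Q,\Sigma}$ is computable from $Q$ and $\Sigma$ if $Q$ is monadic and has carry at most one. Without monadicity it is not computable, even for carry zero.*

*Proof sketch.* For monadic queries, being a step or an initial set is a finite satisfiability problem in the unary negation fixpoint logic of ten Cate and Segoufin (2013). The negative part is by reduction from Datalog containment. ∎

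### 5.3 Every Rational Exponent Occurs

Let $G$ be the output predicate, and let $\Sigma=\{G\}$. The rule $A(t)\to G(t)$ gives degree $0$. The rules $A(t)\to H(t)$, $H(t-1)\to H(t)$ and $H(t)\to G(t)$ give degree $\infty$ (Ronca et al. 2018b). For the remaining degrees, we replace the pigeonhole argument of Example 1 with one in which only certain repetitions count.

Fix integers $p\ge q\ge1$. For $j\in[1,p]$, let $I_j\subseteq[1,p]$ be the cyclic interval of length $q$ that starts at $j$. Each element of $[1,p]$ lies in $I_j$ for exactly $q$ indices $j$.

A *schedule* is a finite non-empty sequence of positions. Each position has a *level* in $[1,p]$ and assigns an individual to each *role* $j\in[1,p]$. Two positions $\sigma<\sigma'$ *clash* if, for some $j$, they assign the same individual to role $j$ and the highest level in $(\sigma,\sigma']$ belongs to $I_j$. Let $\Lambda(n)$ be the supremum of the lengths of clash-free schedules over $n$ individuals.

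The next lemma is a variant of a result of Wagner (2017) on Gallai colourings, and its lower bound is the standard construction described there. We include a short proof.

**Lemma 17.** *For all $n$, we have $\lfloor n^{1/q}\rfloor^p\le\Lambda(n)\le n^{p/q}$.*

*Proof.* For the lower bound, let $r=\lfloor n^{1/q}\rfloor$. List the vectors in $[0,r-1]^p$ in counting order, with coordinate $p$ most significant. The level of a position is the most significant coordinate that has just changed; the first level is arbitrary. Role $j$ receives the projection of the vector to $I_j$, which takes at most $r^q\le n$ values.

The highest level in $(\sigma,\sigma']$ is the most significant coordinate on which the vectors at $\sigma$ and $\sigma'$ differ. If it lies in $I_j$, then their projections to $I_j$ differ. So there is no clash.

For the upper bound, let $n_j(u)$ be the number of individuals that take role $j$ in a schedule $u$. We show by induction on length that every clash-free $u$ satisfies

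$$|u|\le\pi(u),\qquad\text{where }\ \pi(u)=\prod_{j=1}^p n_j(u)^{1/q}.$$

This is clear if $|u|=1$. Otherwise, let $i$ be the highest level after the first position. Split $u$ into pieces $u_1,\dots,u_m$, with $m\ge2$, by starting a new piece at each later position of level $i$.

If $\sigma<\sigma'$ lie in different pieces, then the highest level in $(\sigma,\sigma']$ is $i$. Hence $\sum_h n_j(u_h)=n_j(u)$ for each of the $q$ indices $j$ with $i\in I_j$. For the other indices we use $n_j(u_h)\le n_j(u)$. The induction hypothesis and the inequality of arithmetic and geometric means give

$$\frac{|u_h|}{\pi(u)}\ \le\ \prod_{j:\,i\in I_j}\Big(\frac{n_j(u_h)}{n_j(u)}\Big)^{1/q}\ \le\ \frac1q\sum_{j:\,i\in I_j}\frac{n_j(u_h)}{n_j(u)}.$$

Summing over $h$ yields $|u|\le\pi(u)$. Finally, $\pi(u)\le n^{p/q}$. ∎

**Theorem 18.** *For all integers $p\ge q\ge1$ there is a query $Q$ of carry one, in which every predicate has at most one object argument, such that for all $n$,*

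$$\lfloor n^{1/q}\rfloor^p\le W_{Q,\{P_Q\}}(n)\le n^{p/q}.$$

*Proof.* The output predicate is $G$. The rules are as follows, where $i$, $i'$ and $j$ range over $[1,p]$.

$$
\begin{aligned}
\mathsf{Lev}_i(t)\wedge\mathsf{Role}_1(x_1,t)\wedge\dots\wedge\mathsf{Role}_p(x_p,t)&\to\mathsf{Tick}_i(t)\\
\mathsf{Role}_j(x,t-1)\wedge\mathsf{Tick}_i(t)&\to\mathsf{Used}_{j,i}(x,t)\\
\mathsf{Used}_{j,i}(x,t-1)\wedge\mathsf{Tick}_{i'}(t)&\to\mathsf{Used}_{j,\max(i,i')}(x,t)\\
\mathsf{Used}_{j,i}(x,t)\wedge\mathsf{Role}_j(x,t)&\to\mathsf{On}(t)\qquad\text{if }i\in I_j\\
\mathsf{Start}(t)&\to\mathsf{On}(t)\\
\mathsf{On}(t-1)\wedge\mathsf{Tick}_i(t)&\to\mathsf{On}(t)\\
\mathsf{On}(t)&\to G(t)
\end{aligned}
$$

Let $\ell=\Lambda(n)$. By Lemma 17, it suffices to show that $W(n)=\ell$.

Consider a derivation of $G(\tau)$ from a dataset in $\mathcal D_n$, and let $\sigma$ be its earliest time point. Its span is $\tau-\sigma$. Every rule that advances time requires a $\mathsf{Tick}$-fact at the time of its head, so such a fact is entailed at each point of $(\sigma,\tau]$.

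Suppose that $\tau-\sigma>\ell$. At each point of $[\tau-\ell,\tau]$ we can then select from the batch one level, and one individual for each role. The resulting schedule has length $\ell+1$, so it has a clash. The first four rules derive $\mathsf{On}$ at the later position of the clash, and the last two rules then derive $G(\tau)$. This derivation stays within $[\tau-\ell,\tau]$. Every answer thus has a derivation of span at most $\ell$, and $W(n)\le\ell$.

Conversely, take the dataset that consists of $\mathsf{Start}(0)$ and a clash-free schedule placed at times $1,\dots,\ell$. Then $G(\ell)$ is entailed, and the fourth rule never applies. Every derivation of $G(\ell)$ therefore uses $\mathsf{Start}(0)$ and has span $\ell$. Hence $W(n)\ge\ell$. ∎

## 6 Related Work

In stream query languages such as CQL (Arasu, Babu and Widom 2006), windows are specified by the user. Ronca et al. (2018a) introduced the problem of checking a window for a temporal Datalog query when only input facts are retained. Ronca et al. (2018b) introduced forward-propagating queries and the parameter $\Sigma$, and they determined the complexity of window validity under full materialisation. Ronca et al. (2022) study decision problems for delays as well as windows.

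Bounded histories and materialisation have also been studied for temporal integrity constraints (Chomicki 1995), DatalogMTL (Wałęga et al. 2023) and event recognition (Mantenoglou 2026). To our knowledge, none of this work classifies the least window as a function of the number of objects.

The existence of a window resembles Datalog boundedness, which is undecidable in general (Gaifman et al. 1993) and decidable for monadic programs (Cosmadakis et al. 1988). Boundedness concerns the height of derivations, whereas windows concern their extent in time between stored facts.

Rational exponents were discovered by Colcombet, Daviaud and Zuleger (2014) for max-plus automata and for the running time of size-change systems. Their theorem is the source of rationality in Theorem 15. What we add is the reduction from windows to their setting, in which the number of objects becomes the size of an antichain.

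Our types and threads follow the quasimodels used for monodic temporal logic (Hodkinson, Wolter and Zakharyaschev 2000). Steps are similar to the transfer graphs of Bertrand et al. (2019), who obtain polynomial bounds on the time needed to synchronise a population of agents. The product inequality behind Lemma 17 is due to Wagner (2017), who builds on Fox, Grinshpun and Pach (2015).

## 7 Conclusion and Future Work

We have described how the smallest valid window of a forward-propagating query can depend on the object domain. For carry at most one, the possible behaviours are boundedness, growth as a rational power $n^\alpha$ with $\alpha\ge1$, and the eventual absence of any window. For unrestricted carry, monotonicity and computability in polynomial space are the only constraints on a positive window function.

Three questions remain open here. First, we have not determined the complexity of computing the degree for monadic queries of carry one. Second, Theorem 15 does not cover queries that carry binary facts for a bounded time only, such as the running example of Ronca et al. (2018b). Third, one could choose $\Sigma$ so as to minimise the total number of facts in memory, of which the window length is only one factor.

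## A Appendix

### A.1 Proof of Lemma 5

Suppose that a fact $\beta$ is stored at time $\tau$. We argue by induction on $\tau$. There is a derivation of $\beta$ from the memory as it stands just before Step 2. Its temporal leaves lie in $[\tau-w,\tau]$, and hence so do all its temporal nodes.

Replace each leaf that is a previously stored $\Sigma$-fact with a derivation of span at most $w$. The root of each inserted derivation is a $\Sigma$-node, so no node changes its owner. The result has span at most $w$.

Conversely, let a $\Sigma$-fact $\beta$ at $\tau$ have a derivation of span at most $w$. We argue by induction on its size. Remove everything strictly below the non-root $\Sigma$-nodes. Each remaining temporal leaf is owned by the root, so it lies in $[\tau-w,\tau]$.

If such a leaf is an input fact, then it is in $M$ just before Step 2 of iteration $\tau$. Otherwise it is a $\Sigma$-fact with a smaller derivation of span at most $w$, and so it is stored. It is then either still in $M$ or, if it holds at $\tau$, entailed by $\Pi_Q\cup M$. Since $M$ also contains the background, $\Pi_Q\cup M$ entails $\beta$. ∎

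### A.2 Proof of Lemma 6

Introduce copies $P^0$ and $P^1$ of each temporal IDB predicate $P$. For an EDB predicate $P$, let both symbols denote $P$ itself. The program $\widehat\Pi$ extends $\Pi_Q$ as follows.

Consider a rule (1) and $j\in\{0,1\}$. For each choice of $j_i\in\{0,1\}$ and $C_i\subseteq[0,d_i-1]$ such that $j_i+|C_i|\le j$ for all $i$, add

$$\varphi\wedge\bigwedge_{i=1}^m\Big(P_i^{j_i}(\mathbf s_i,t-d_i)\wedge\bigwedge_{e\in[0,d_i-1]\setminus C_i}\mathsf{Free}(t-e)\Big)\to P^j(\mathbf s,t).\tag{5}$$

Add also $P^1(\mathbf x,t)\to P^0(\mathbf x,t)$ for each $P\in\Sigma$, and the rules

$$\mathsf{Probe}(\mathbf x,t)\wedge P_Q(\mathbf x,t)\to\mathsf{Ans}(t),\qquad \mathsf{Probe}(\mathbf x,t)\wedge P_Q^1(\mathbf x,t)\to\mathsf{Light}(t).$$

The syntactic claims are immediate. It remains to show that $P^j(\mathbf a,\tau)$ is entailed if and only if $P(\mathbf a,\tau)$ has a light derivation in which, if $P\notin\Sigma$, the nodes owned by the root cross at most $j$ cuts.

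For the forward direction, we use induction on derivations from $\widehat\Pi\cup D$. Input facts and the rules $P^1\to P^0$ are immediate. For an instance of (5), join the derivations supplied by the induction hypothesis under a new root. Child $i$ crosses at most $|C_i|$ cuts. If $P_i\notin\Sigma$, then the nodes it owned pass to the new root, and they cross at most $j_i+|C_i|\le j$ cuts. All other nodes keep their owners.

For the converse, we use induction on the light derivation. Input facts are again immediate, and if $P\in\Sigma$ it suffices to treat $j=1$. Consider the rule instance at the root. Let $C_i$ be the set of all $e\in[0,d_i-1]$ such that $\tau-e$ is a cut, so that $|C_i|\le j$. Put $j_i=j-|C_i|$. The subtree at child $i$ meets the condition for $P_i^{j_i}$, so the corresponding rule (5) applies. ∎

### A.3 Proof of Theorem 8

**The size bound.** Let $N$ be the number of sets of facts that have the format of a snapshot. Then $N=2^{O(n^k)}$.

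Suppose that a witness has gap greater than $N$, and let $\gamma<\gamma'$ be consecutive cuts of it. Two points $\sigma<\sigma'$ in $[\gamma,\gamma'-1]$ have equal snapshots. The interval $(\sigma,\sigma']$ contains no cut, and its batches can be repeated any number of times without changing the subsequent snapshots. Doing this between all consecutive cuts gives witnesses with arbitrarily large gaps.

Thus $g(n)\le N$ or $g(n)=\infty$. By Lemma 7, $W(n)\le2N+2$ or $W(n)=\infty$.

**Computability.** It suffices to test the validity of each $w\le2N+2$ in polynomial space. For a given $w$ and dataset, define the *age* of a temporal fact as follows.

- Input facts and stored $\Sigma$-facts have age $0$. All other EDB facts and $\Sigma$-facts have age $\infty$.
- For any other fact, consider its derivations of span at most $w$. Its age is the minimum, over these, of the largest time difference between the root and a node that the root owns. The age is $\infty$ if there is no such derivation.

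For an IDB fact $\beta$, let $e(\beta)$ be the minimum of $\max_i(\operatorname{age}(\beta_i)+d_i)$. This minimum ranges over the ground instances of rules (1) that have head $\beta$ and an entailed rigid part, where the $\beta_i$ are the temporal body facts.

By Lemma 5, the age of $\beta$ is $\infty$ if $e(\beta)>w$. Otherwise it is $0$ for a $\Sigma$-fact, and $e(\beta)$ for any other IDB fact. The ages of the IDB facts at $\tau$ are obtained by setting them to $\infty$ and applying these equations until nothing changes. Indeed, round $i$ accounts for the derivations with at most $i$ nested rule applications at time $\tau$. The computation needs only the entailed rigid facts, the batch at $\tau$, and the ages in $[\tau-\rho,\tau-1]$.

A nondeterministic machine can therefore guess the background and then the batches, one at a time. It keeps the entailed rigid facts and, for the last $\rho+1$ time points, the entailed facts and their ages. It accepts when an answer has age $\infty$. The machine accepts exactly if $w$ is not valid, and it uses space polynomial in $n$ and $\log w$. Savitch's theorem completes the proof. ∎

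### A.4 Proof of Corollary 9

By A.3, a window exists if and only if $2N+2$ is valid. When $Q$ is part of the input, the number of possible facts per time point is at most exponential in $|Q|$. Hence so are $\log N$ and the space used by the validity test. If $Q$ is object-ground, then only tuples of constants that occur in its atoms matter, and these quantities are polynomial.

Ronca et al. (2018b) show that query containment over a fixed domain is ExpSpace-hard, and that it is PSpace-hard for object-ground queries. In both reductions, the EDB and output predicates have no object arguments.

Take such queries $Q_1$ and $Q_2$, with disjoint IDB predicates and with output predicates $G_1$ and $G_2$. Let $Q$ have output predicate $G$, and let its program extend the union of their programs with

$$A(t)\to H(t),\quad H(t-1)\to H(t),\quad H(t)\wedge G_1(t)\to G(t),\quad G_2(t)\to G(t),\tag{6}$$

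where $A$, $H$ and $G$ are fresh. Let $\Sigma$ consist of all temporal IDB predicates except $H$.

If $Q_1$ is contained in $Q_2$, then every answer has a derivation without $H$, and the radius of $Q$ is valid. Otherwise, let $w$ be arbitrary. Shift a counterexample to containment forward by $w+1$ time points, and add $A(0)$ as the only $A$-fact. Some answer then has only derivations of span greater than $w$. So no window is valid. ∎

### A.5 Proof of Theorem 10

The query has no constants. Its EDB predicates are the rigid $\mathsf{First}$, $\mathsf{Next}$ and $\mathsf{Last}$, and the temporal $\mathsf{Start}$.

**The order.** The rigid rules are as follows.

$$
\begin{aligned}
\mathsf{First}(x)\wedge\mathsf{First}(y)&\to\mathsf{Eq}(x,y) & \mathsf{Succ}(x,y)&\to\mathsf{Lt}(x,y)\\
\mathsf{Eq}(x,y)\wedge\mathsf{Next}(x,x')\wedge\mathsf{Next}(y,y')&\to\mathsf{Eq}(x',y') & \mathsf{Lt}(x,y)\wedge\mathsf{Succ}(y,z)&\to\mathsf{Lt}(x,z)\\
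\mathsf{Eq}(x,x')\wedge\mathsf{Next}(x',y')\wedge\mathsf{Eq}(y',y)&\to\mathsf{Succ}(x,y) & \mathsf{Lt}(x,x)&\to\mathsf{Bad}\\
\mathsf{Eq}(x,y)\wedge\mathsf{Last}(y)&\to\mathsf{Max}(x) & \mathsf{Max}(x)\wedge\mathsf{Succ}(x,y)&\to\mathsf{Bad}
\end{aligned}
$$

Say that an individual has *rank* $i$ if it is reached from a $\mathsf{First}$-individual by a $\mathsf{Next}$-walk of length $i$. Then $\mathsf{Eq}(a,b)$ is entailed exactly when $a$ and $b$ share a rank.

Suppose that $a$ has ranks $i<j$, and let $a_0,\dots,a_j=a$ be a walk for rank $j$. Then $a,a_{i+1},\dots,a_j$ is a $\mathsf{Succ}$-cycle, so $\mathsf{Bad}$ is entailed.

Call a background *good* if it entails some $\mathsf{Max}$-fact but not $\mathsf{Bad}$. In a good background over $n$ individuals, ranks are unique and form an interval $[0,m-1]$ with $1\le m\le n$. Moreover, $\mathsf{First}$ holds exactly at rank $0$, $\mathsf{Max}$ holds exactly at rank $m-1$, and $\mathsf{Succ}$ holds exactly between consecutive ranks.

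With respect to these three predicates, the rank map is therefore a homomorphism from the ranked individuals to the successor structure on $[0,m-1]$. Any choice of one individual per rank is a homomorphism in the other direction. Hence rules that access objects only through these predicates entail the same object-free facts over both structures.

**The computation.** For each $m\ge1$, define a sequence of states $z_0,z_1,\dots$ as follows. The sequence first simulates the machine for $f$ on input $m$, one step per state. It then enters a single *opening* state, with a counter set to $f(m)$.

If $f(m)$ is finite, each subsequent step decrements the counter until it reaches zero. The state in which it reaches zero is the only *closing* state, and the sequence idles afterwards. If $f(m)=\infty$, all states after the opening one are closing.

Each state has $O(m^k)$ bits, so it can be encoded by a fixed number of $k$-ary relations on $[0,m-1]$. The initial state, the successor of a state, and the tests for opening and closing are computable in time polynomial in $m$.

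Datalog expresses every polynomial-time query on finite structures that come with a successor relation, its endpoints, and the complements of the input relations (Papadimitriou 1985; see Dantsin et al. 2001). We thus obtain three Datalog programs over $\mathsf{First}$, $\mathsf{Succ}$ and $\mathsf{Max}$, with disjoint auxiliary predicates:

- $\Pi_{\rm init}$ computes the relations of $z_0$ and their complements;
- $\Pi_{\rm step}$ computes the relations of the next state and their complements from those of the previous state; and
- $\Pi_{\rm test}$ derives $\mathsf{Open}$ in an opening state and $\mathsf{Close}$ in a closing state.

We make these programs temporal, keeping $\mathsf{First}$, $\mathsf{Succ}$ and $\mathsf{Max}$ rigid. The state is held in common predicates. These are written at time $t$ by $\Pi_{\rm init}$ and $\Pi_{\rm step}$, read at $t-1$ by $\Pi_{\rm step}$, and read at $t$ by $\Pi_{\rm test}$. All other IDB atoms receive time $t$.

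We add $\mathsf{Start}(t)\wedge\mathsf{Live}(t)$ to the rule bodies of $\Pi_{\rm init}$, $\mathsf{Live}(t-1)$ to those of $\Pi_{\rm step}$, and $\mathsf{Live}(t)$ to those of $\Pi_{\rm test}$. The remaining rules are as follows.

$$
\begin{aligned}
\mathsf{Max}(x)\wedge\mathsf{Start}(t)&\to\mathsf{Live}(t) & \mathsf{Live}(t-1)&\to\mathsf{Live}(t)\\
\mathsf{Live}(t-1)\wedge\mathsf{Start}(t)&\to\mathsf{Err}(t) & \mathsf{Err}(t-1)&\to\mathsf{Err}(t)\\
\mathsf{Bad}\wedge\mathsf{Live}(t)&\to\mathsf{Err}(t) & &\\
\mathsf{Open}(t)&\to\mathsf{Hold}(t) & \mathsf{Hold}(t-1)&\to\mathsf{Hold}(t)\\
\mathsf{Hold}(t)\wedge\mathsf{Close}(t)&\to G(t) & \mathsf{Err}(t)\wedge\mathsf{Close}(t)&\to G(t)
\end{aligned}
$$

The output predicate is $G$, and $\Sigma$ consists of all temporal IDB predicates except $\mathsf{Hold}$. The radius is one. Every carried atom has at most $\max\{2,k\}=k$ object variables.

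**Correctness.** A derivation without $\mathsf{Hold}$ has span at most one. In a derivation of $G(\tau)$ through $\mathsf{Hold}$, the root owns the $\mathsf{Hold}$-nodes and one node $\mathsf{Open}(\sigma)$, and every other non-root temporal node is owned by its parent. If $\sigma<\tau$, the span is therefore $\tau-\sigma$.

To show that $W(n)\le f(n)$, we may assume that $f(n)$ is finite. Let $G(\tau)$ be an answer over a dataset in $\mathcal D_n$. Then $\mathsf{Close}(\tau)$ and $\mathsf{Live}(\tau)$ are entailed. If $\mathsf{Err}(\tau)$ is also entailed, then $G(\tau)$ has a derivation of span at most $1\le f(n)$.

Otherwise the background is good, with $m\le n$ ranks, and exactly one $\mathsf{Start}$-fact lies in $[0,\tau]$. From the time of that fact until $\tau$, the predicates $\mathsf{Open}$ and $\mathsf{Close}$ follow the sequence $z_0,z_1,\dots$ for $m$. Hence $\mathsf{Open}(\tau-f(m))$ is entailed, and $G(\tau)$ has a derivation of span $f(m)\le f(n)$.

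To show that $W(n)\ge f(n)$, take a background describing a linear order on $n$ individuals, and the single stream fact $\mathsf{Start}(0)$. No $\mathsf{Err}$-fact is entailed, and $\mathsf{Open}$ holds at exactly one time point $\sigma$. If $f(n)$ is finite, then $G(\sigma+f(n))$ is an answer, and all its derivations have span $f(n)$. If $f(n)=\infty$, then for every $\ell\ge1$ the fact $G(\sigma+\ell)$ is an answer, and all its derivations have span $\ell$. ∎

### A.6 Proof of Theorem 16

**Monadic queries.** Suppose that the initial sets and the steps are known. The accepting traces with a given skeleton then form an effectively regular set, so $\mathcal S$ can be computed. Lemma 14 and formula (3) give the degree. It remains to decide which sets of types are initial and which non-empty relations $R\subseteq T\times T$ are steps.

We first eliminate constants. Instantiate the object variables of each rule of $\widehat\Pi$ with constants in all partial ways. Record the positions and values of the constants in the predicate names, and let the remaining variables range over individuals. The program stays monadic.

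A configuration $c$ together with a batch $U$ is now an arbitrary finite structure with domain $O$ over a fixed signature, in which $c$ is given by nullary and unary relations. Whether an atom belongs to $c(x)$ is expressed by an atomic formula. Whether it belongs to $\mathit{next}(c,U)(x)$ is expressed by an atomic formula or a monadic Datalog query. In each case there is no free variable other than $x$.

Unary negation fixpoint logic contains monadic Datalog. It is closed under conjunction, disjunction, existential quantification, and negation of formulas with at most one free variable. Its finite satisfiability problem is decidable (ten Cate and Segoufin 2013).

For each $e\in T\times T$, we can therefore write a formula $\psi_e(x)$ of this logic stating that $\langle c(x),\mathit{next}(c,U)(x)\rangle=e$. The relation $R$ is a step exactly if the sentence

$$\bigwedge_{e\in R}\exists x\,\psi_e(x)\ \wedge\ \bigwedge_{e\notin R}\neg\exists x\,\psi_e(x)$$

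has a finite model. Initial sets are treated in the same way, with the background as the structure.

**Carry zero.** Containment of Datalog queries is undecidable, even without facts in the programs (Shmueli 1993). The queries can be made Boolean by joining their outputs with a fresh EDB predicate.

Given two such queries, add the time argument $t$ to all their atoms, and apply construction (6) with the same choice of $\Sigma$. The resulting query has carry zero. By the argument in A.4, its window function is bounded if containment holds. Otherwise there is a finite counterexample, and the window function is infinite for all large $n$. Hence the degree is not computable. ∎
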